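# Reconstructing Strings from Random Traces: The Price of Bit Flips at Low Insertion and Deletion Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—An unknown binary string of length $n$ is sent repeatedly through a channel that deletes bits with probability $q$, inserts random bits with probability $q'\le q$ and flips bits with probability $p$. These probabilities are known, and $p$ is bounded away from $1/2$. We determine how many traces are needed to reconstruct the string when $q$ is small. There are two main results. First, if $q\le n^{-1/3}/\mathrm{polylog}\,n$, then the number needed for arbitrary strings is $1+nq+p(nq)^{3/2}$, up to powers of $\log n$. Second, if $q$ lies between a large constant times $1/\log n$ and $(\log n)^{-1/3}/\mathrm{poly}(\log\log n)$, then the number needed for almost all strings is $(q\log n+p(q\log n)^{3/2})\log n$, up to powers of $\log\log n$. Both upper bounds are achieved in expected polynomial time. In these ranges, a constant flip probability therefore raises the exponent of the sample complexity from $1$ to $3/2$.

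## I. INTRODUCTION

Suppose that a binary string $t=t_1\dots t_n$ is copied $m$ times, and that every copy independently suffers random deletions, insertions and bit flips. The copies are called *traces*. How large must $m$ be, as a function of the error rates, for $t$ to be recoverable? Kannan and McGregor [9] asked this as an idealized version of inferring an ancestral DNA sequence from its descendants.

Flips alone are easy, since a bitwise majority of $O(\log n)$ traces removes them. They also look harmless in the presence of deletions. In the mean-based algorithms of [6], [11], which use $\exp(O(n^{1/3}))$ traces, they only rescale the statistics by $1-2p$. However, among the following results for low error rates, those for non-random strings exclude flips.

*Theorem 1.1 ([9], [17], [5]):* Reconstruction is possible with high probability in each of these cases.

1. The string is random, $p$ is constant, $q=O(1/\log^2 n)$ and $m=O(\log n)$ [9]. The rate can be raised to $O(1/\log n)$ [17].
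2. No run is longer than $n^\epsilon$, $p=0$, $q=O(n^{-1/2-\epsilon})$ and $m=O(1)$. Here the lengths of long alternating sequences are only estimated [9].
3. The string is arbitrary, there are only deletions, $q\le n^{-1/3-\epsilon}$ and $m=O(n^{4/3}\log n)$ [5].

Recent progress also concerns the deletion channel. There, quasipolynomially many traces suffice for constant $q$ [3], and polynomially many suffice for $q\le n^{-\epsilon}$ [13]. Polynomially many do not suffice when $q^3\log n\to\infty$ [12]. At low rates, the basic lower bound is the $\Omega(nq)$ traces needed to measure a long run [2].

We give matching upper and lower bounds at low rates, with all three kinds of error present. Fix $p_0<1/2$, assume that $p\le p_0$ and $q'\le q\le 1/4$, and define

$$M(N)=1+Nq+(p+q')(Nq)^{3/2}.$$

The term involving $q'$ is at most $Nq$ when $q\le N^{-1/3}$. For a constant $C$ depending only on $p_0$, we prove the following.

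- **Arbitrary strings** require $\Omega(M(n))$ traces. If $q\le n^{-1/3}/\log^C n$, then $O(M(n)\log^C(2+nq)\log n)$ traces suffice (Theorems 3.1 and 5.1).
- **Almost all strings** can be reconstructed from $M(\log n)\log n\,(\log\log n)^C$ traces if $q\le(\log n)^{-1/3}/(\log\log n)^C$. If $q\ge C/\log n$, then $\Omega(M(\log n)\log n)$ traces are required (Theorems 4.1 and 5.1).

For example, at $q=n^{-1/2}$ arbitrary strings need $n^{1/2+o(1)}$ traces without flips and $n^{3/4+o(1)}$ traces with a constant flip probability. Also, when $p=0$ and $q'=q$, the bound $nq$ of [2] is essentially tight up to $q=n^{-1/3}$. It is too small by a polynomial factor once $q\ge n^{-1/3+\epsilon}$.

To see where $M$ comes from, consider a single 1 in the middle of a long run of 0's. Its position in a trace has variance about $nq$. The region in which it may lie also contains about $(p+q')\sqrt{nq}$ spurious 1's, and these multiply the cost of locating it. Our upper bound says that no string is substantially harder.

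The main difficulty is the end of a periodic stretch. Flips hide this end in every individual trace, and the bits that follow it are unknown, so they cannot serve as an anchor for alignment. We deal with this by a dichotomy on the distances between the *defects*, the positions at which periodicity fails. If some distance is rare, it singles out a few defects. If no distance is rare, there are few distinct distances, and a threshold test on them discards half of the defects.

Several other ingredients come from earlier work. Treating periodic stretches separately, and locating their ends by averaging, follows [2], [5]. Halving a set of candidates by inspecting single bits is the idea behind deterministic sampling [16] and partial identification [18]. Lemma 3.1 is an instance of probabilistic error cancellation [15], and it leaves a problem similar to Boolean multireference alignment [1]. The two-stage alignment of Section IV follows [8], [14]. The strings of Section V were analyzed for deletions in [10], and the passage from a hard pair to random strings follows [10], [7]. For constant deletion probability, the exponent $3/2$ appears in the lower bound of Chase [4].

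**Note:** Logarithms are natural and $n$ is sufficiently large. The constants $c,C$ and all implied constants depend only on $p_0$. Our algorithms are randomized, know $n,p,q,q'$, and can toss coins of any specified bias.

## II. PROBLEM AND DEFINITIONS

The channel $\mathcal C$ reads its input from left to right in independent steps. With probability $q'$, a step outputs a uniformly random bit and consumes nothing. Otherwise it consumes the next input bit. That bit is deleted with probability $q$, and is otherwise *transmitted*, being flipped with probability $p$. Inserted bits are attributed to the next input bit, so different input bits produce independent outputs. The case $q'=q$ is the channel of [9].

We write $\theta=1-2p$. A *noisy copy* of a string is obtained by flipping its bits independently with probability $p$.

We may extend $t$ on either side with known bits, simulating the channel on them. We always extend it on the right with infinitely many 0's. The channel has no memory: after any stopping time, the remaining output is a fresh trace of the unconsumed input.

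*Lemma 2.1 (Drift):* There is a known $\gamma\in[3/4,4/3]$ such that the number $Z$ of input bits consumed in producing $s$ output bits has mean $\gamma s$ and variance $O(sq)$, and

$$\Pr[|Z-\gamma s|>y]\le 2\exp\left(-c\min\{y^2/(sq),\,y\}\right).$$

*Proof:* $Z$ is a sum of $s$ independent copies of a variable $\xi$ with mean $\gamma=(1-q')/(1-q+qq')$. We have $\Pr[\xi=0]\le q$ and $\Pr[\xi>k]\le q^k$. Hence $\mathbb E|\xi-\gamma|^k\le C^kk!\,q$ for $k\ge2$, and Bernstein's inequality applies. ■

We reconstruct $t$ one bit at a time. Suppose that $t_j$ is known for all $j\le a$. The integer $D$ will bound our uncertainty about positions in a trace. It is at least a sufficiently large constant and at most $O(n)$. Put

$$L=\lceil\log D\rceil,\quad K=L^6,\quad R=(2L^2+3)D,\quad V=6K^2D,\quad W=7K^2D.$$

*Definition 2.1 (Pointers):* A *$D$-pointer at $a$* is a rule that discards a trace with probability at most $1/2$ and otherwise removes a prefix from it. The law of what remains must be within total variation distance $D^{-5}$ of the law of

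$$\mathcal C(t_{a-W+S}\,t_{a-W+S+1}\cdots).$$

Here $S\in[-D,D]$ is a random integer, independent of this use of the channel, whose mean we know to within $1/10$.

*Definition 2.2 (Frames):* Given such an $S$, a *frame* of $t$ is a noisy copy $(Y_j)$ of $(t_{j+S})$, indexed by $a-W\le j\le a+W$.

Thus a frame is shifted and contains flips, but it contains no insertions or deletions.

## III. ARBITRARY TRANSMITTED STRINGS

Until the last part of this section, assume that we have a $D$-pointer at $a$ and that $qW\le1/100$. Our aim is to determine $t_{a+1}$.

### A. Cancelling insertions and deletions

The chance of an insertion or deletion within $W$ bits may be far larger than the signals we need to measure. We therefore remove the effect of these errors in expectation.

*Lemma 3.1 (Averages over frames can be estimated):* Let $F$ be a possibly randomized function of a frame, with $|F|\le B$ and $1\le B\le D^2$. Then $O(B^2\log n)$ traces suffice to find $\mathbb EF$ to within $1/40$, with failure probability at most $(nD)^{-5}$.

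*Proof:* Let $\mathcal I$ be the channel without flips. Up to an error of $D^{-5}$ in total variation, the pointer gives us $\mathcal I(y)$, where $y$ is an infinite string whose first $2W+1$ bits form a frame. Regard $F$ as a function of infinite strings that reads only these bits.

Let $\eta\le12qW\le1/8$ be the probability that $\mathcal I$ makes an insertion or deletion at one of its first $6W$ input bits. Let $\mathcal B$ be $\mathcal I$ conditioned on this event, and let $\mathcal A$ be $\mathcal I$ conditioned on its complement. We use the same letters for the corresponding averaging operators, so that $(\mathcal BF)(y)=\mathbb EF(\mathcal B(y))$. With $\rho=\eta/(1-\eta)\le1/7$, we have

$$\mathcal I=(1-\eta)(\mathcal A+\rho\mathcal B).$$

Choose $k\ge0$ with probability $(1-\rho)\rho^k$. Pass the received string through $\mathcal B$ a further $k$ times, evaluate $F$, and multiply by $(-1)^k/((1-\rho)(1-\eta))$. The result is at most $2B$ in absolute value. Its expectation given $y$ is

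$$\sum_{k\ge0}(-\rho)^k(\mathcal A+\rho\mathcal B)\mathcal B^kF(y)=F(y)+\sum_{k\ge0}(-\rho)^k(\mathcal A-\mathrm{Id})\mathcal B^kF(y).\tag{1}$$

The strings $y$ and $\mathcal A(y)$ agree in their first $6W$ bits. Apply the same $k$ realizations of $\mathcal B$ to both, and let $X_i$ count the deletions made by the $i$th realization among its first $6W$ input bits. The two results agree in their first $6W-\sum X_i$ bits.

Conditioning on the first input bit at which an error occurs shows that $\mathbb E2^{X_i}\le2(1+q)^{6W}\le3$. So the two results differ within their first $3W$ bits with probability at most $3^k2^{-3W}$. The last sum in (1) is therefore at most $4B\,2^{-3W}$ in absolute value.

The total bias is at most $4B(2^{-3W}+D^{-5})<1/100$. A Chernoff bound on the number of retained traces and Hoeffding's inequality complete the proof. ■

From now on, an *estimate* is a value correct to within $1/20$. The extra slack allows us to ignore events of probability $O(D^{-10})$ when averaging quantities bounded by $D^3$. We assume that all estimates are correct, and account for failures in Lemma 3.6.

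### B. Anchors and periodic stretches

Call $j$ a *$d$-break* of a string $x$ if $x_j\ne x_{j+d}$.

*Lemma 3.2 (A known stretch is an anchor or is partly periodic):* Let $B\le4D$ and let $I$ be an interval of $K\ell$ positions. Suppose that we know $x$ within distance $2B$ of $I$. Then at least one of the following holds, and we can tell which.

1. From a noisy copy of $(x_{j+s})$, for $j$ within distance $B$ of $I$, we can identify any unknown $s\in[-B,B]$ with error probability at most $D^{-10}$.
2. For some $1\le d\le2B$, there are $\ell$ consecutive positions of $I$ none of which is a $d$-break.

*Proof:* If the second statement fails, then $I$ contains at least $K$ $d$-breaks for every $d\le2B$. Any two of the candidate shifts then differ in at least $K$ of the observed positions. Choose the candidate nearest to the observation in Hamming distance. By Hoeffding's inequality, it is wrong with probability at most $2Be^{-\theta^2K/2}\le D^{-10}$. ■

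Apply the lemma to $t$ with $B=D$ and $\ell=4KD$, taking $I$ to end at $a-2D$. In the first case we can identify $S$ in each frame. We then obtain $t_{a+1}$ by estimating the mean of $(Y_{a+1-S}-p)/\theta$.

In the second case, $t$ agrees on a known interval $J$ of length $4KD$ with a known two-sided periodic string $z$, whose least period is some $P\le2D$. Shifts of $z$ that are incongruent modulo $P$ differ somewhere in every $P$ consecutive positions. They therefore differ in at least $K$ positions of $J$, even after $D$ positions are removed from each end. The same nearest-candidate rule identifies $S$ modulo $P$ with error probability at most $D^{-10}$.

Let $b$ be the right end of $J$. Define $e_j=0$ for $j\le b$ and $e_j=t_j\oplus z_j$ for $j>b$. We convert a frame of $t$ into a frame of $e$ by using $Y_j\oplus z_{j+S}$ for $j>b-D$, and fresh noisy 0's for all $j\le b-D$.

Let $f$ be the first position $j\le a$ with $e_j=1$, or $f=a+1$ if there is none. Then $a+1-f<V$. Renumbering so that $f=1$, we are left with the following task.

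**Edge problem:** *We are given frames, indexed by $j\le W$, of a string $e$ with $e_j=0$ for all $j\le0$. Either certify that $e_1=0$, or find $e_1,\dots,e_V$.*

Either outcome gives $t_{a+1}$, since the first can occur only when $f$ was $a+1$.

### C. Reading the defects

Let $f_1<f_2<\cdots$ be the positions of the 1's of $e$. These are the *defects*. We first find their positions relative to $f_1$.

Along with each frame, choose a *centre* $x$ uniformly from $\mathcal X=\{-D,\dots,R-D\}$. A *selector* $\phi$ is a 0/1 function of $x$ and of the bits $Y_{x-R},\dots,Y_{x-1}$. Its *weight* at position $j$ is

$$\omega(j)=\sum_{s:\ j-s\in\mathcal X}\Pr[S=s]\cdot\Pr[\phi=1\mid S=s,\ x=j-s].$$

Weights lie in $[0,1]$ and vanish for $j>R$.

A *pattern* $\pi$ assigns bits to some offsets in $[-R,V]$, always with $\pi(0)=1$. The *trivial* pattern assigns nothing else. Position $j$ *matches* $\pi$ if $e_{j+\ell}=\pi(\ell)$ at every assigned offset $\ell$. Let $\Omega(\pi)$ be the total weight of the matching positions, all of which are defects.

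We can estimate $\Omega(\pi)$ as follows. Obtain $Y^\pi$ from $Y$ by replacing $Y_{x+\ell}$ with a fresh noisy copy of $\pi(\ell)$, for each assigned $\ell$. Then

$$\Omega(\pi)=\mathbb E\left[|\mathcal X|\;\phi(x,Y^\pi)\prod_{\ell\text{ assigned}}\frac{\mathbf 1[Y_{x+\ell}=\pi(\ell)]-p}{\theta}\right].\tag{2}$$

Indeed, given $x$ and $S$, the product is independent of $Y^\pi$, and its mean is the indicator that $x+S$ matches $\pi$. When it does match, $Y^\pi$ has the same law as $Y$.

Put $g=\lceil\log_2K\rceil+3$. Our patterns will assign at most $g+2$ offsets, so the variable in (2) is bounded by $DL^{O(1)}$.

A selector cannot cut off the defects sharply, so we work with nested families of selectors.

*Definition 3.1 (Chains):* Selectors $\phi_1,\dots,\phi_h$, with weights $\omega_i$ and totals $\Omega_i$, form an *$(h,\kappa)$-chain with error $\varepsilon$* if:

- (C1) $\omega_1(f_1)\ge1-\varepsilon$;
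- (C2) whenever $i<h$ and $\omega_i(f_r)>\varepsilon$, we have $\omega_{i+1}(f_r)\ge1-\varepsilon$;
- (C3) $\omega_h(f_r)\le\varepsilon$ for every $r>\kappa$.

All our chains will have $g+1<h\le L^2$ and $\varepsilon\le D^{-9}$.

Say that $\pi$ is *seen at level $i$* if our estimate of $\Omega_i(\pi)$ is at least $1/2$. This certainly happens if some matching defect has $\omega_i\ge1-\varepsilon$. Conversely, suppose that $\pi$ is seen at level $i$. Since $R\varepsilon<0.45$, some matching defect has $\omega_i>\varepsilon$. By (C2), that defect has weight at least $1-\varepsilon$ at every higher level.

Call $\pi$ *rare* if it is seen at level $h-g$ and our estimate of $\Omega_h(\pi)$ is at most $K$.

*Lemma 3.3 (A rare pattern reveals the defects):* Given a chain and a rare pattern that assigns at most two offsets, we can find $u_j:=e_{f_1+j}$ for all $j\le V$, using at most $g$ rounds of estimates.

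*Proof:* Start with $i=h-g$. We maintain a pattern $\pi$ that is seen at level $i<h$. Some defect $f^*$ matching $\pi$ then has weight at least $1-\varepsilon$ at levels $i+1,\dots,h$. For each unassigned offset $\ell\in[-R,V]$, estimate the totals at levels $i+1$ and $h$ of the two extensions of $\pi$ to $\ell$.

The extension that agrees with $e_{f^*+\ell}$ is always seen at level $i+1$. So if there is no offset at which both extensions are seen at that level, we can read off $e_{f^*+\ell}$ for all $\ell\in[-R,V]$. Since $f^*\le R$, the leftmost 1 that we read is $f_1$, and we are done.

Otherwise, pick an offset at which both extensions are seen. Replace $\pi$ by the extension with the smaller estimate at level $h$, and increase $i$ by one. The new value of $\Omega_h(\pi)$ is at most half the old value plus $1/20$. After $g-1$ replacements we would have

$$\Omega_h(\pi)\le(K+1)2^{-(g-1)}+1/10\le0.6.$$

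But $\pi$ would be seen at level $h-1$, which forces $\Omega_h(\pi)\ge1-\varepsilon$. Hence the procedure stops earlier. ■

*Lemma 3.4 (Finding a rare pattern or halving the chain):* Given an $(h,\kappa)$-chain with error $\varepsilon$, one round of estimates yields one of the following:

1. a rare pattern that assigns at most two offsets;
2. an $(h-g-1,\kappa/2)$-chain with error $\varepsilon'=\varepsilon+D^{-10}$.

*Proof:* If $\kappa\le K-1$, then the trivial pattern is rare by (C1)–(C3). So assume that $\kappa>K-1$.

For $1\le\ell\le R$, let $\pi_\ell$ assign 1 to the offsets $0$ and $-\ell$. Let $H$ be the set of $\ell$ for which $\pi_\ell$ is seen at level $h-g$. If one of these patterns is rare, we are done. Otherwise $\Omega_h(\pi_\ell)\ge K-1$ for every $\ell\in H$. The defect $f_r$ has $r-1$ defects to its left, so

$$\sum_{\ell=1}^R\Omega_h(\pi_\ell)=\sum_r(r-1)\,\omega_h(f_r)\le\kappa^2/2+R^2\varepsilon.$$

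It follows that $|H|\le\kappa^2/K$. Define

$$X=\sum_{\ell\in H}\frac{Y_{x-\ell}-p}{\theta},\qquad\Delta=\frac{\kappa}{8L^2}.$$

Given $x$ and $S$, Hoeffding's inequality shows that $X$ is within $\Delta$ of its mean, except with probability $2e^{-\theta^2L^2/32}\le D^{-10}$. The new selectors are

$$\phi_i'=\phi_i\cdot\mathbf 1[X\le2i\Delta],\qquad1\le i\le h-g-1.$$

When $x+S=f_1$, the mean of $X$ is 0. This gives (C1).

Now suppose that $\omega_i'(f_r)>\varepsilon'$. Then $\omega_i(f_r)>\varepsilon$, and so $\omega_{h-g}(f_r)\ge1-\varepsilon$. Thus $H$ contains the distance from $f_r$ to every earlier defect, and $X$ has mean $r-1$ whenever $x+S=f_r$. Since $\omega'_i(f_r)>D^{-10}$, we must have

$$r-1\le(2i+1)\Delta.$$

Hence $X\le2(i+1)\Delta$ at $f_r$, except with probability $D^{-10}$. Together with $\omega_{i+1}(f_r)\ge1-\varepsilon$, this gives (C2). The same inequality gives $r\le1+3\kappa/8\le\kappa/2$, which is (C3). ■

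To begin, take $\phi_i=\mathbf 1[x\le2(i+1)D]$ for $0\le i\le L^2$. Then $\omega_i(j)=1$ for $1\le j\le(2i+1)D$, and $\omega_i(j)=0$ for $j>(2i+3)D$.

If the trivial pattern is not seen at level 0, then $e_1=0$ and the edge problem is solved. Otherwise $f_1\le3D$, and $\phi_1,\dots,\phi_{L^2}$ form an $(L^2,R)$-chain with error 0.

Apply Lemma 3.4 repeatedly. There can be at most $\log_2R\le3L$ halvings. Since $(3L+2)(g+1)<L^2$, we never run out of levels, and the error stays below $D^{-9}$. We therefore reach a rare pattern, and Lemma 3.3 gives us $u$.

### D. Locating the defects

It remains to find $f_1$. This is the step that produces the term $p(nq)^{3/2}$.

*Lemma 3.5 (The first defect can be located):* Suppose that $f_1\le3D$ and that $u_j$ is known for $j\le V$. Then we can find $f_1$ by estimating the mean of one function bounded by $D\sqrt{1+pD}\,L^{O(1)}$.

*Proof:* A frame is a noisy copy of $(u_{j+T})$, where $T=S-f_1$ and $|T|\le4D$. We know $\mathbb ES$ to within $1/10$, so an estimate of $\mathbb ET$ determines $f_1$ by rounding.

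Apply Lemma 3.2 to $u$ with $B=4D$ and $\ell=9D$, taking $I$ to start at $-8D$. In the first case we identify $T$ in each frame and estimate its mean.

In the second case, there are $d\le8D$ and an interval $[v-4D,v+4D]\subseteq I$ that contains no $d$-break. The leftmost $d$-break of $u$ is $-d$. The interval ends at a nonnegative position, so it lies to the right of $-d$. Thus the known set $\Gamma$ of $d$-breaks to the left of $v$ is nonempty and is contained in $[-8D,v-4D)$. Define

$$G_j=\frac{\mathbf 1[Y_j\ne Y_{j+d}]-2p(1-p)}{\theta^2},\qquad F=\frac1{|\Gamma|}\left(\sum_{i\in\Gamma}i-\sum_{j=-12D}^{v}jG_j\right).$$

Given $T$, the mean of $G_j$ is the indicator that $j+T$ is a $d$-break. In the range of summation, this happens exactly for $j\in\Gamma-T$. Hence $\mathbb E[F\mid T]=T$.

The sum over $j$ has $O(KD)$ terms, with coefficients of size $O(KD)$. Given $T$, each $G_j$ is $O(1)$ and has variance $O(p)$. Splitting by the parity of $\lfloor j/d\rfloor$ gives two sums of conditionally independent terms. By Bernstein's inequality,

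$$|F-T|=O\left(KD\left(\sqrt{pKDL}+L\right)\right)$$

except with probability $D^{-10}$. Truncate $F$ at this bound plus $4D$. Since $|F|\le D^3$ always, the truncation changes its mean by at most $D^{-7}$. ■

### E. The complete algorithm

*Lemma 3.6 (A pointer yields the next bit):* Suppose that we know $t_j$ for $j\le a$, that we have a $D$-pointer at $a$, and that $qW\le1/100$. Then $O((D^2+pD^3)L^C\log n)$ traces suffice to find $t_{a+1}$, with failure probability at most $n^{-5}$, in expected polynomial time.

*Proof:* The procedure above makes at most $D^3$ estimates in $O(L)$ rounds. Every function involved is computable in polynomial time and is bounded by $D\sqrt{1+pD}\,L^{O(1)}$. Use a fresh batch of traces in each round, so that the functions are independent of the traces on which they are evaluated. The claim follows from Lemma 3.1 and a union bound. ■

For an arbitrary string, we obtain a pointer just by counting. Take $D=\lceil C\sqrt{2+nq}\,\log(2+nq)\rceil$, and extend $t$ with 0's so that it starts at position $-W$. Remove the first $s$ bits of the trace, where $s$ is the integer nearest to $a/\gamma$.

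The first unconsumed position is then $a-W+S'$, where $\mathbb ES'=\gamma s-a$ is known and is at most 1 in absolute value. For large $C$, Lemma 2.1 gives $\mathbb ES'^2\le D^2$ and $\Pr[|S'|>D]\le D^{-10}$. Let $S$ be $S'$ conditioned on $|S'|\le D$. By Cauchy–Schwarz, the conditioning changes the mean by $O(D^{-4})$. This rule is therefore a $D$-pointer at $a$.

Since $W=O(\sqrt{2+nq}\,\log^{13}(2+nq))$, the condition $qW\le1/100$ holds for $q\le n^{-1/3}/\log^Cn$.

The same traces can be used for every $a$. Indeed, the first incorrect bit would be produced by a run of Lemma 3.6 on the true prefix, and we can take a union bound over these $n$ runs. This establishes our first result.

*Theorem 3.1:* Let $p\le p_0<1/2$ and $q'\le q\le n^{-1/3}/\log^Cn$. Every $t\in\{0,1\}^n$ can be reconstructed, with probability at least $1-1/n$ and in expected polynomial time, from

$$O\left(\left(1+nq+p(nq)^{3/2}\right)\log^C(2+nq)\,\log n\right)$$

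traces.

## IV. ALMOST ALL TRANSMITTED STRINGS

In this section $t$ is uniformly random and $q\le(\log n)^{-1/3}/(\log\log n)^C$. We construct a better pointer by counting from an anchor that lies only $O(\log n)$ positions before $a$.

Adapting [9], say that two strings of equal length *semi-match* if they differ in at most a fraction $(p_0+1/2)/2$ of their positions. There is a constant $c_0>0$ such that each of the following has probability at most $e^{-c_0\ell}$ for strings of length $\ell$:

- a uniformly random string semi-matches a given string;
- a noisy copy fails to semi-match its source.

For sufficiently large constants $C_1,C_2$, put

$$\lambda=\lceil C_1\log n\rceil,\quad w=\lceil C_2\log\log n\rceil,\quad D=\left\lceil\sqrt{2+q\lambda}\,(\log\log n)^2\right\rceil.$$

Extend $t$ on the left with $W+25\lambda+1$ known random bits. Given $a$, let $b=a-W-25\lambda$, and let $Q$ be the known interval $[b,b+25\lambda)$. We use two anchors in $Q$.

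**The long anchor.** Let $u$ consist of the first $\lambda$ bits of $Q$. A string of length $\lambda$ *resembles* $u$ if we can remove $\lfloor\epsilon\lambda\rfloor$ bits from each of the two strings so that the remainders semi-match.

Given the choices made by the channel, a window of the trace containing no bit transmitted from $u$ is independent of $u$. Such a window resembles $u$ with probability at most

$$\binom{\lambda}{\lfloor\epsilon\lambda\rfloor}^2e^{-c_0(1-\epsilon)\lambda}\le n^{-5},$$

where we first choose the constant $\epsilon$ small and then choose $C_1$ large. By Markov's inequality, all but a fraction $O(n^{-2})$ of strings $t$ have the following property.

- (A1) With probability at least $1-n^{-2}$, every window that resembles $u$ within the first $3n$ bits of the trace contains a bit transmitted from $u$.

**The short anchor.** Take $k=\lfloor\lambda/w\rfloor$ disjoint blocks of length $w$ in $[b+4\lambda,b+5\lambda)$. For a block $v$, let $\alpha^-(v)$ be the probability, given $t$, that the output of the part of $Q$ to the left of $v$ contains a semi-match to $v$. Define $\alpha^+(v)$ in the same way using the part to the right.

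Conditioned on the bits to the left of $v$, the expectation of $\alpha^-(v)$ is at most $50\lambda e^{-c_0w}$. So, for large $C_2$, the conditional probability that $\alpha^-(v)>\lambda^{-6}$ is at most $e^{-c_0w/2}$. Exposing $t$ from left to right, we see that this happens for at least $k/3$ of the blocks with probability at most

$$2^ke^{-c_0wk/6}\le n^{-2}.$$

The same holds for $\alpha^+$, exposing $t$ from right to left. Thus, for all but a fraction $2n^{-2}$ of strings, some block has both probabilities at most $\lambda^{-6}$. By simulating the channel on the known bits, we can then find a block $v$ with the following property, in polynomial time and with failure probability at most $n^{-2}$.

- (A2) Both $\alpha^-(v)$ and $\alpha^+(v)$ are at most $3\lambda^{-6}$.

**The pointer.** Process a trace as follows, discarding it if either search fails.

1. Among the first $3n$ bits, find the first window that resembles $u$.
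2. Among the next $10\lambda$ bits, find the first window that semi-matches $v$.
3. Skip a further $s$ bits, where $\gamma s$ is as close as possible to the distance from the start of $v$ to $a-W$. Keep the rest of the trace.

*Lemma 4.1 (The anchors give a pointer):* If (A1) and (A2) hold, this rule is a $D$-pointer at $a$.

*Proof:* By Lemma 2.1, the following statements all hold except with probability $O(\lambda^{-6})$.

- The first $\lambda$ output bits after the channel leaves $u$ consume at most $2\lambda$ input bits, and the first $11\lambda$ consume at most $22\lambda$.
- The first $10\lambda$ output bits after it reaches $u$ consume at least $6\lambda$ input bits.
- The first $w$ output bits after it leaves $v$ consume at most $2w$ input bits.

Assume these statements, and exclude the false matches whose probabilities are bounded in (A1) and (A2).

If the first search succeeds, it stops after the channel reaches $u$, and at most $\lambda$ output bits after the channel leaves $u$. The next $10\lambda$ bits therefore come from $Q$ and include the whole output of $v$.

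If the second search succeeds, its window comes neither entirely from the left of $v$ nor entirely from the right. The channel is then within $3w$ positions of the start of $v$. In the third step, $s=O(\lambda)$ and $w=o(D)$. Lemma 2.1 now shows that the probability of retaining a trace and missing $a-W$ by more than $D$ is $O(\lambda^{-6})=o(D^{-5})$.

Next we show that both searches succeed with probability $1-o(1)$. Since $q=o(1)$, with probability $1-o(1)$ all but $\epsilon\lambda$ of the first $\lambda$ steps after reaching $u$ are transmissions. The first $\lambda$ bits output from that point then resemble $u$ with probability $1-o(1)$, and by Lemma 2.1 they lie within the first $3n$ bits with probability $1-o(1)$. Similarly, the output of $v$ semi-matches $v$ with probability at least $1-2qw-e^{-c_0w}=1-o(1)$.

The cut is made at a stopping time, so what remains is a fresh trace of the unconsumed input. Let $S$ be the error in position, conditioned on retaining the trace and on this error being at most $D$ in absolute value. On that event only known bits have been consumed. We can therefore find $\mathbb ES$ to within $1/10$ by simulation, with failure probability at most $n^{-2}$. ■

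Here $W=\sqrt{2+q\lambda}\,(\log\log n)^{O(1)}$, so our assumption on $q$ gives $qW\le1/100$. Lemma 3.6 and a union bound over $a$ yield our second result.

*Theorem 4.1:* Let $p\le p_0<1/2$ and $q'\le q\le(\log n)^{-1/3}/(\log\log n)^C$. A uniformly random $t\in\{0,1\}^n$ can be reconstructed, with probability $1-O(1/n)$ and in expected polynomial time, from

$$\left(1+q\log n+p(q\log n)^{3/2}\right)\log n\,(\log\log n)^C$$

traces.

## V. LOWER BOUNDS

In this section $q$ may be as large as $1/4$. We consider two strings of length $N=2\ell+2$:

$$x=0^\ell\,1\,0^{\ell+1},\qquad x'=0^{\ell+1}\,1\,0^\ell.$$

For distributions $P$ and $P'$, write

$$H^2(P,P')=\sum\left(\sqrt P-\sqrt{P'}\right)^2\le\sum\frac{(P-P')^2}{P+P'}.$$

Revealing extra information can only increase $H^2$.

*Lemma 5.1 (A lone 1 is hard to locate):* If $Nq\ge C$, then the trace distributions of $x$ and $x'$ satisfy $H^2=O(1/M(N))$.

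*Proof:* Call an input bit *silent* if its output is empty. This has probability $\delta=q(1-q')$, whatever the value of the bit. Reveal the number $k$ of silent 0's, which has the same law for both strings. We have $\ell\delta\le k<\ell$ except with probability $e^{-\Omega(Nq)}=O(1/M(N))$. Fix such a $k$.

*The position of the 1.* Let $U$ be the number of non-silent 0's to the left of the 1, and let $\mu,\mu'$ be its laws under $x,x'$. Then

$$\mu(\ell-j)=\frac{\binom \ell j\binom{\ell+1}{k-j}}{\binom{2\ell+1}k},\qquad\mu'(\ell-j)=\frac{\binom{\ell+1}{j+1}\binom{\ell}{k-j-1}}{\binom{2\ell+1}k}.$$

Put $s_i=\mu(i)+\mu'(i)$ and $d_i=\mu(i)-\mu'(i)$. Since $(k-j)\mu(\ell-j)=(j+1)\mu'(\ell-j)$, we have

$$\frac{|d_{\ell-j}|}{s_{\ell-j}}=\frac{|2j+1-k|}{k+1}.$$

Under either hypergeometric law, $2j+1-k$ has mean at most 1 in absolute value and variance at most $k$. Hence

$$E:=\sum_i\frac{d_i^2}{s_i}\le\frac2{k+1}.$$

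Also $s_*:=\max_is_i=O(k^{-1/2})$, by Stirling's formula and $k<\ell$. Given $k$ and $U$, the trace has the same law under both strings. This already gives $H^2=O(1/(Nq))$.

*Hiding the position.* Suppose that we observe a list of independent words. All have law $\nu_0$, except for word number $U+1$, which has law $\nu$. Let $\Lambda=\sum_y\nu(y)^2/\nu_0(y)$. We claim that the two laws of the list satisfy

$$H^2\le9\Lambda s_*E=O(\Lambda k^{-3/2}).\tag{3}$$

Take as reference measure the list in which every word has law $\nu_0$. Let $r_i$ be the ratio $\nu/\nu_0$ evaluated at word $i+1$. Under the reference measure, the $r_i$ are independent and nonnegative, with mean 1 and second moment $\Lambda$. With $Z=\sum s_ir_i$, we have

$$H^2\le\mathbb E\left[\frac{(\sum d_ir_i)^2}{Z}\right].$$

Since $\sum d_i=0$, the event $Z\ge1$ contributes at most $\Lambda\sum d_i^2\le\Lambda s_*E$.

On the event $Z<1$, use Cauchy–Schwarz to bound the fraction by $\sum r_id_i^2/s_i$. For each $i$, this event implies $Z-s_ir_i<1$. The variable $Z-s_ir_i$ is independent of $r_i$, has mean at least $3/2$, and has variance at most $2\Lambda s_*$. By Chebyshev's inequality, it is below 1 with probability at most $8\Lambda s_*$. The event $Z<1$ therefore contributes at most $8\Lambda s_*E$, which proves (3).

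We apply (3) twice. In both applications, $\nu_0$ is the law of the output of a non-silent 0.

*Flips.* Suppose that $p>0$. Reveal whether the 1 is silent, and reveal the list of nonempty outputs of the individual input bits. If the 1 is silent, the two laws coincide. Otherwise we are in the situation above, with $\nu$ the law of the output of a non-silent 1. We have $\nu/\nu_0\le1/p$, and so $\Lambda\le1/p$.

*Insertions.* Suppose that $q'>0$. We may assume that $p=0$, because flips can be applied afterwards to the whole trace. Reveal the list of outputs of the non-silent 0's, with the possibly empty output of the 1 attached to the front of the next word. A next word exists because $k<\ell$.

For any word $y_1$ and any nonempty word $y_2$, the definition of the channel gives

$$\nu_0(y_1y_2)=(q'/2)^{|y_1|}\,\nu_0(y_2),\qquad\Pr[\mathcal C(1)=y_1]\le(2/q')\,(q'/2)^{|y_1|}.$$

Summing over the $|y|$ ways to write $y=y_1y_2$, we get $\nu(y)\le(2|y|/q')\,\nu_0(y)$. The expected length of a word drawn from $\nu$ is $O(1)$, so $\Lambda=O(1/q')$.

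The smallest of our three bounds on $H^2$ is $O(1/M(N))$. ■

**Arbitrary strings.** Take $N\in\{n-1,n\}$, appending a common bit to $x$ and $x'$ if necessary. The laws of $m$ traces are within total variation distance $\sqrt{mH^2}$ of each other. Success with probability $2/3$ on both strings therefore requires $m=\Omega(M(n))$. If $nq<C$, this bound is trivial.

**Random strings.** Let $N$ be the largest even integer not exceeding $\frac12\log_2n$. If $q\ge C/\log n$, then Lemma 5.1 applies and gives $H^2\le1$.

Cut $t$ into blocks of length $N$. With probability $1-o(1)$, at least $n^{1/3}$ of the blocks equal $x$ or $x'$. Reveal which blocks these are, all the other bits of $t$, and the block boundaries in every trace. What remains is a collection of independent tests between two equally likely hypotheses.

Let $P_m,P_m'$ be the laws of $m$ traces of $x,x'$. By Cauchy–Schwarz, the optimal error probability in each test is

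$$\frac12\sum\min\{P_m,P'_m\}\ge\frac14\left(\sum\sqrt{P_mP_m'}\right)^2=\frac14\left(1-\frac{H^2}2\right)^{2m}\ge\frac14e^{-2mH^2}.$$

This is at least $n^{-1/4}/4$ when $m\le cM(\log n)\log n$. All the tests are then answered correctly with probability at most $(1-n^{-1/4}/4)^{n^{1/3}}=o(1)$. We have obtained both lower bounds.

*Theorem 5.1:* Let $p\le p_0<1/2$ and $q'\le q\le1/4$.

1. Any algorithm that reconstructs every string of length $n$ with probability at least $2/3$ uses $\Omega(M(n))$ traces.
2. If $q\ge C/\log n$, any algorithm that uses at most $cM(\log n)\log n$ traces reconstructs a uniformly random string with probability $o(1)$.

## VI. CONCLUSION AND FUTURE WORK

For the ranges of $q$ in Theorems 3.1 and 4.1, with $q\ge C/\log n$ in the random case, the cost of reconstruction is essentially the cost of locating a single 1 in a long run of 0's. The upper and lower bounds differ by powers of $\log n$ for arbitrary strings, and by powers of $\log\log n$ for random strings. The exponents of these factors grow as $p_0$ approaches $1/2$, and we have not tried to optimize them.

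Our lower bound holds beyond $q=n^{-1/3}$, but our upper bound does not. Past that rate, the window of positional uncertainty typically contains many insertions and deletions, and the cancellation in Lemma 3.1 breaks down. The formula $M(n)$ must eventually fail, at least for the deletion channel, by the superpolynomial bound of [12]. It would be interesting to know whether, for constant $p>0$, it remains correct at every polynomially small rate.
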